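\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\tn}{\tilde{\nabla}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{On the Convergence of Model-Agnostic Meta-Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
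We give a short, self-contained proof of the theorem of Fallah, Mokhtari and Ozdaglar on the convergence of Model-Agnostic Meta-Learning (MAML) for \textit{nonconvex} losses with unbounded gradients. We prove its general version, with the original assumptions, random stepsize, batch sizes and numerical accuracy bound. The main simplification is to measure the curvature of the objective by the mean of the algorithm's own curvature estimate. One pointwise inequality then replaces the theorem on reciprocal moments used in the original proof, and no Lipschitz estimate for the meta-gradient is needed. The theorem for first-order MAML follows in a few more lines. We also show that the companion statement for Hessian-free MAML fails with its published finite-difference parameter, and we prove it for a smaller one.
\end{abstract}

\section{Introduction}

Meta-learning uses experience with earlier tasks to shorten training on a new one. In \textit{model-agnostic meta-learning} (MAML), due to \citet{finn}, this experience is stored in an initial point for gradient descent. Let tasks $i$ be drawn from a distribution $p$, and let $f_i:\R^d\to\R$ be the loss of task $i$. If a new task is allowed one gradient step of size $\al$, the best initial point solves
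\begin{equation}\label{prob}
\min_{w\in\R^d} F(w):=\E_{i\sim p}[F_i(w)],\qquad F_i(w):=f_i(w-\al\nabla f_i(w)).
\end{equation}

\citet{fmo} proved that, for smooth nonconvex $f_i$, MAML needs $\bigO(1/\eps^2)$ iterations to bring $\E\|\nabla F\|$ within $\eps$ of a noise level set by the batch sizes. This is their Theorem~5.12, whose general version is their Theorem~F.1.\footnote{Numbers of statements refer to the arXiv text of the AISTATS 2020 paper.} The task gradients may be unbounded, so $\nabla F$ need not be Lipschitz. In addition, the stepsize is random and the search direction is biased. The textbook analysis of stochastic gradient descent (SGD) therefore does not apply.

\subsection{Our contributions}

We reprove the general version using only Taylor's formula and the triangle, Cauchy--Schwarz and Jensen inequalities. The complete proof is in Appendices~\ref{app:facts}--\ref{app:main}. It is still a descent argument, but several components of the original are no longer needed (Table~\ref{tab}).

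The stepsize of MAML is proportional to $1/\tL$, where $\tL$ is a random estimate of the local curvature. The original proof computes a local Lipschitz constant of $\nabla F$, bounds the bias of $\tL$ as an estimator of that constant, and controls $\E[\tL^{-2}]$ by a theorem of \citet{wooff}. We work directly with $M=\E[\tL]$. A Taylor expansion shows that $M$ bounds the curvature of $F$. By construction $\tL\ge4L$, where $L$ is the smoothness constant of the losses, and so
\begin{equation}\label{key}
\frac{M}{\tL}=1+\frac{M-\tL}{\tL}\le 1+\frac{|M-\tL|}{4L}.
\end{equation}
With the variance of $\tL$, this shows that the random stepsize behaves like a small deterministic one.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{2cm}|p{6.2cm}|p{5.2cm}|}
\hline
\textbf{Step} & \textbf{\citet{fmo}} & \textbf{This paper}\\ \hline
Curvature & Lipschitz estimate for $\nabla F$, followed by an integration argument & Taylor's formula for $f_i$ and $\nabla f_i$\\ \hline
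Stepsize & Wooff's theorem, two-sided bounds on the bias of $\tL$, and the variance of $\tL$ & Inequality \eqref{key}, an upper bound on $M$, and the variance of $\tL$\\ \hline
Direction & Comparison of $\nabla f$ and $\nabla F_i$ with $\nabla F$, inversion of $I-\al\nabla^2f_i$, moments of random matrices & One bound on the task gradient, and the triangle inequality for random vectors\\ \hline
Conclusion & Two regimes for the gradient norm, and an argument by contradiction & Summation and Jensen's inequality\\ \hline
\end{tabular}
\caption{\label{tab}Ingredients of the two proofs of the convergence theorem for MAML.}
\end{table}

The argument uses the search direction through a single inequality, so it also covers the two variants studied by Fallah et al. For first-order MAML (FO-MAML) we recover their theorem with its constants. For Hessian-free MAML (HF-MAML) we give a counterexample to their statement and prove a corrected one.

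\section{Related Work}

The closest work, after \citet{fmo}, is that of \citet{ji}. They treat several inner steps by the same route, starting from a Lipschitz estimate for the meta-gradient and a sampled estimate of its constant. \citet{wang} use the smoothness bound and random stepsize of Fallah et al.\ for a memory-based method. If the task gradients are bounded, $F$ is globally smooth and a constant stepsize suffices; see \citet{perfed} and \citet{beik}. Such analyses do not cover the theorem considered here. Curvature that grows with the gradient norm was studied in general by \citet{zhang}, and for a bilevel form of MAML by \citet{chayti}.

Several ideas in our proof come from these works and from the literature on SGD. The absorption step behind \eqref{self}, the estimate of the inner-step bias and the bound on the variance of $\tL$ are shortened forms of arguments in Lemmas~A.3, 5.10 and~5.9 of \citet{fmo}. Treating a biased direction by the polarization identity is standard; see Lemma~2 of \citet{as}. The final use of Jensen's inequality at a random iterate follows \citet{ji}. All of these steps are proved below.

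\section{MAML Algorithm}

For a batch $\D$ of independent samples $\theta$ from task $i$, let $\tn f_i(w,\D)$ and $\tn^2f_i(w,\D)$ be the averages over $\D$ of unbiased estimates $\nabla f_i(w,\theta)$ and $\nabla^2f_i(w,\theta)$ of the gradient and Hessian. At a point $w$, draw a task $i\sim p$ and then independent batches $\D_{in},\D_o,\D_h$ of sizes $D_{in},D_o,D_h$. Put
\begin{align*}
g&=\nabla f_i(w), & v&=\nabla f_i(w-\al g), & A&=I-\al\nabla^2f_i(w),\\
\tilde g&=\tn f_i(w,\D_{in}), & \tv&=\tn f_i(w-\al\tilde g,\D_o), & \tilde A&=I-\al\tn^2f_i(w,\D_h).
\end{align*}
The direction of MAML for one task is $G=\tilde A\tv$. At iteration $k$ the algorithm forms the average $\bar G_k$ of $B$ independent copies of $G$ at $w=w_k$, and sets
\begin{equation}\label{update}
w_{k+1}=w_k-\beta_k\bar G_k .
\end{equation}

\noindent\textbf{The stepsize.} Following Fallah et al., draw $B'$ further independent tasks $j_1,\dots,j_{B'}$, each with its own batch of size $D_\beta$, and let
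\begin{equation}\label{step}
\beta_k=\frac1{c\,\tL(w_k)},\qquad
\tL(w)=4L+\frac{2\rho\al}{B'}\sum_{n=1}^{B'}\|\tn f_{j_n}(w,\D^n_\beta)\|.
\end{equation}
Every iteration uses fresh samples, and $\beta_k$ and $\bar G_k$ are independent given $w_k$. All batch sizes are positive integers. The stepsize rule (Lemma~5.9 of their paper) comes with the requirements
\begin{equation}\label{sizes}
B'\ge\tfrac12(\rho\al\sigma/L)^2,\qquad D_\beta\ge(2\rho\al\ts/L)^2 .
\end{equation}
The constants $L,\rho,\sigma,\ts$ are defined in Section~\ref{sec:theory}.

\medskip
\noindent\textbf{First-order MAML.} This variant uses $G=\tv$.

\medskip
\noindent\textbf{Hessian-free MAML.} This variant uses $G=\tv-\al h$, where
\[
h=\frac{\tn f_i(w+\delta\tv,\D_h)-\tn f_i(w-\delta\tv,\D_h)}{2\delta}.
\]
The parameter $\delta>0$ may depend on $\tv$, and $h=0$ when $\tv=0$.

\section{Theoretical Results}\label{sec:theory}

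We use the stationarity criterion and assumptions of \citet{fmo}. Vectors carry the Euclidean norm and matrices the operator norm.

\begin{definition}
An $\eps$-first-order stationary point ($\eps$-FOSP) of \eqref{prob} is a random point $w$ with $\E\|\nabla F(w)\|\le\eps$.
\end{definition}

\begin{assumption}\label{a1}
The initial point $w_0$ is fixed, and $F(w_0)$ and $\inf F$ are finite. We write $\Delta=F(w_0)-\inf F$.
\end{assumption}

\begin{assumption}\label{a2}
Each $f_i$ is of class $C^2$, with an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, where $L>0$.
\end{assumption}

\begin{assumption}\label{a3}
At every $w$, the mean $\nabla f(w):=\E_{i\sim p}\nabla f_i(w)$ exists and $\E_{i\sim p}\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a4}
For all $i$ and $w$,
\[
\E_\theta\|\nabla f_i(w,\theta)-\nabla f_i(w)\|^2\le\ts^2,\qquad
\E_\theta\|\nabla^2f_i(w,\theta)-\nabla^2f_i(w)\|^2\le\sigma_H^2 .
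\]
\end{assumption}

Assumptions~\ref{a1}--\ref{a4}, the conditions \eqref{sizes} and the bound $0<\al\le1/(6L)$ are in force throughout. We write $\rms{X}=(\E\|X\|^2)^{1/2}$ and
\[
V=\frac{\sigma^2}{B}+\frac{\ts^2}{BD_o}+\frac{\ts^2}{D_{in}},\qquad
\varphi(t)=\frac{t^2}{L+\rho\al(\sigma+t)}.
\]
The function $\varphi$ is strictly increasing and convex on $[0,\infty)$.

\subsection{Challenges in analyzing MAML}

Fallah et al.\ identify three obstacles, and we give one lemma for each. In these lemmas $w$ is fixed, and
\[
x=\|\nabla F(w)\|,\qquad M=\E[\tL(w)].
\]

\noindent\textbf{(I) Unbounded curvature.} The number $M$ bounds the curvature of $F$, and $x+\sigma$ bounds the task gradients.

\begin{lemma}\label{lem:curv}
The function $F$ is finite and differentiable, $\nabla F(w)=\E[Av]$, and for every $s\in\R^d$,
\begin{equation}\label{taylor}
F(w+s)\le F(w)+\langle\nabla F(w),s\rangle+\tfrac M3\|s\|^2 .
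\end{equation}
Moreover,
\begin{equation}\label{self}
\rms{g}\le\tfrac{36}{23}(x+\sigma),\qquad \rms{v}\le\tfrac{11}6(x+\sigma).
\end{equation}
\end{lemma}

\noindent\textbf{(II) Random stepsize.} A deterministic stepsize $\beta$ gives descent in \eqref{taylor} when $M\beta^2$ is small compared with $\beta$. We need this only on average.

\begin{lemma}\label{lem:step}
If $c\ge12$ and $\beta=1/(c\tL(w))$, then
\[
\frac M3\,\E[\beta^2]\le\frac18\,\E[\beta],\qquad
\frac1{5c\,(L+\rho\al(\sigma+x))}\le\E[\beta]\le\frac1{4cL}.
\]
\end{lemma}

\noindent\textbf{(III) Biased direction.} Only the inner batch creates bias.

\begin{lemma}\label{lem:dir}
We have
\[
\|\E[A\tv]-\nabla F(w)\|^2\le V/25,\qquad \E\|\tv\|^2\le8(x^2+BV).
\]
If $D_h\ge2\al^2\sigma_H^2$, then $G=\tilde A\tv$ satisfies $\E[G]=\E[A\tv]$ and $\E\|G\|^2\le2\,\E\|\tv\|^2$.
\end{lemma}

\subsection{Convergence of MAML}

For an integer $T\ge1$, let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. The accuracy bounds of Fallah et al.\ have the form
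\[
R_K(V,\eps)=\max\left\{\sqrt{K\Big(1+\frac{\rho\al\sigma}L\Big)V},\ \frac{K\rho\al}{L}V,\ \eps\right\}.
\]
We read $1/V$ as $+\infty$ when $V=0$.

\begin{theorem}[Theorem F.1 of \citealp{fmo}]\label{thm:main}
Run MAML with $\al\in(0,\frac1{6L}]$, $c=12$, $B\ge20$ and $D_h\ge2\al^2\sigma_H^2$. For every $\eps>0$,
\[
\E\|\nabla F(w_\tau)\|\le R_{61}(V,\eps)
\qquad\text{whenever}\qquad
T\ge\Delta\min\left\{270\,\frac{L+\rho\al(\sigma+\eps)}{\eps^2},\ \frac{9L}V\right\}.
\]
In particular, the same bound holds for $w_k$ at some deterministic index $k<T$.
\end{theorem}

The accuracy is exactly that of the original, including the constant $61$. The original iteration count has $LB/\sigma^2+L(BD_o+D_{in})/\ts^2$ in place of $L/V$. It follows from ours because $V\ge\sigma^2/B$.

Since $V\le\sigma^2+2\ts^2$, substitution gives their Theorem~5.12 and Corollary~5.13.

\begin{corollary}
In Theorem~\ref{thm:main}, suppose also that $\rho\al/L=\bigO(1)$, $\sigma^2+\ts^2=\bigO(1)$ and $\eps<1$. Then MAML reaches $\E\|\nabla F\|\le\bigO(\sqrt V)+\eps$ within $\bigO(1)\Delta\min\{L/\eps^2,L/V\}$ iterations. If $B\ge C\sigma^2/\eps^2$ and $D_{in},BD_o\ge C\ts^2/\eps^2$ for a large enough constant $C$, it finds an $\eps$-FOSP within $\bigO(\Delta L/\eps^2)$ iterations.
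\end{corollary}

\subsection{Convergence of FO-MAML}

Omitting $\tilde A$ adds a bias of order $\al L(x+\sigma)$, which raises the noise level.

\begin{theorem}[Theorem G.1 of \citealp{fmo}]\label{thm:fo}
Run FO-MAML with $\al\in(0,\frac1{10L}]$, $c=18$ and $B\ge20$, and let $V'=V+20\al^2L^2\sigma^2$. For every $\eps>0$,
\[
\E\|\nabla F(w_\tau)\|\le R_{14}(V',\eps)
\qquad\text{whenever}\qquad
T\ge\Delta\min\left\{945\,\frac{L+\rho\al(\sigma+\eps)}{\eps^2},\ \frac{135L}{V'}\right\}.
\]
\end{theorem}

\subsection{Convergence of HF-MAML}

Theorem~H.1 of \citet{fmo} asserts the accuracy $R_{36}(V,\eps)$ for HF-MAML with $c=25$ and $\delta=1/(6\rho\al\|\tv\|)$. The example below shows that this is false. The conclusion does hold once $\delta$ is divided by $\sqrt B$ and $D_h$ is chosen to match.

\begin{theorem}\label{thm:hf}
Let $\rho>0$. Run HF-MAML with $\al\in(0,\frac1{6L}]$, $c=25$, $B\ge20$, $\delta=1/(6\sqrt B\rho\al\|\tv\|)$ and $D_h\ge72B(\al^2\rho\ts)^2$. For every $\eps>0$,
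\[
\E\|\nabla F(w_\tau)\|\le R_{36}(V,\eps)
\qquad\text{whenever}\qquad
T\ge\Delta\min\left\{844\,\frac{L+\rho\al(\sigma+\eps)}{\eps^2},\ \frac{47L}V\right\}.
\]
\end{theorem}

\subsubsection{A one-dimensional counterexample}

Take exact derivatives, $w_0=0$, $\al=1/6$, and two equally likely tasks
\[
f_\pm(w)=\frac{w^2}4\pm\Big(6w-\frac{\cos\pi w}{\pi^3}\Big).
\]
Both losses are bounded below, and the assumptions hold with $L=\rho=1$, $\sigma=7$ and $\ts=\sigma_H=0$. Let $v_\pm(w)=f_\pm'(w-\al f_\pm'(w))$. Then $v_\pm(0)=\pm\frac{11}2$ and $f_\pm''(0)=\frac12\pm\frac1\pi$, so $F'(0)=-11/(12\pi)$.

The published parameter gives $\delta|\tv|=1$. Since $f_\pm'(w+1)-f_\pm'(w-1)=1$ for all $w$, the direction is $G=\frac{11}{12}v_\pm(w)$. It is continuous in $w$ and has mean zero at $w=0$. Also $\beta_k\le1/100$. By induction and the law of large numbers, $w_k\to0$ in probability as $B\to\infty$, for each fixed $k$. Hence, for every fixed $T$,
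\[
\liminf_{B\to\infty}\ \E\Big[\min_{k\le T}|F'(w_k)|\Big]\ge\frac{11}{12\pi}>\frac14 .
\]
For $\eps=1/4$ and large $B$, the published statement promises accuracy $1/4$ within a number of iterations bounded independently of $B$. This is a contradiction. The gap in its proof is in the bound on the finite-difference error, where $\|\nabla F\|$ takes the place of $\E\|\nabla F_i\|$.

\section{Conclusion}

When curvature is measured by the mean of the algorithm's own estimate, the random stepsize of MAML is controlled by the single inequality \eqref{key}. What remains is a short argument for biased SGD. It gives the theorems of Fallah, Mokhtari and Ozdaglar for MAML and FO-MAML in full, and a corrected theorem for HF-MAML.

\appendix
\bigskip
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Intermediate results}\label{app:facts}

Assumption~\ref{a2} and $\al L\le1/6$ give
\begin{equation}\label{pointwise}
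\|A-I\|\le\al L\le\tfrac16,\qquad \|v-g\|\le\tfrac16\|g\|,\qquad \|v\|\le\tfrac76\|g\|.
\end{equation}
Let $v'=\nabla f_i(w-\al\tilde g)$, which is the mean of $\tv$ given $i$ and $\D_{in}$. Averaging $n$ independent copies of a centered random vector divides its second moment by $n$. So Assumption~\ref{a4} and $\|v'-v\|\le\al L\|\tilde g-g\|$ give
\begin{equation}\label{noise}
\rms{v'-v}\le\frac{\al L\ts}{\sqrt{D_{in}}},\qquad \rms{\tv-v'}\le\frac{\ts}{\sqrt{D_o}}.
\end{equation}

\section{Proof of Lemma \ref{lem:curv}}

When $w$ moves by $s$, the point $w-\al\nabla f_i(w)$ moves by $z=s-\al(\nabla f_i(w+s)-g)$. By Assumption~\ref{a2} and Taylor's formula,
\[
\|z\|\le\tfrac76\|s\|,\qquad \|z-As\|\le\tfrac{\rho\al}2\|s\|^2,\qquad
|F_i(w+s)-F_i(w)-\langle v,z\rangle|\le\tfrac L2\|z\|^2 .
\]
Since $A$ is symmetric and $\|v\|\le\frac76\|g\|$, these combine to
\[
|F_i(w+s)-F_i(w)-\langle Av,s\rangle|
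\le\big(\tfrac{49}{72}L+\tfrac7{12}\rho\al\|g\|\big)\|s\|^2
\le\tfrac13\big(4L+2\rho\al\|g\|\big)\|s\|^2 .
\]
By Assumption~\ref{a3}, $\rms{g}$ is finite. Taking expectations, first at $w=w_0$ and then at any $w$, shows that $F$ is finite and differentiable with $\nabla F(w)=\E[Av]$. Batch gradients are unbiased, so Jensen's inequality gives $4L+2\rho\al\,\E\|g\|\le M$. This proves \eqref{taylor}.

By \eqref{pointwise}, $\|Av-g\|\le\frac16\|v\|+\frac16\|g\|\le\frac{13}{36}\|g\|$. Hence
\[
\rms{g}\le\sigma+\|\E g\|\le\sigma+x+\tfrac{13}{36}\rms{g}.
\]
This is the first bound in \eqref{self}. The second follows from $\frac76\cdot\frac{36}{23}\le\frac{11}6$. \qed

\section{Proof of Lemma \ref{lem:step}}

Let $\hat g$ be one of the batch gradients in \eqref{step}. The variance of $\|\hat g\|$ is at most its mean square distance from $\|\nabla f(w)\|$. Thus it is at most $\E\|\hat g-\nabla f(w)\|^2\le\sigma^2+\ts^2/D_\beta$, and \eqref{sizes} gives
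\[
\operatorname{Var}(\tL)\le\frac{4\rho^2\al^2}{B'}\Big(\sigma^2+\frac{\ts^2}{D_\beta}\Big)\le8L^2+L^2=9L^2 .
\]
Now \eqref{key} yields $\rms{M/\tL}\le1+\frac34\le2$, so $\E[\beta^2]\le4/(cM)^2$. Jensen's inequality gives $\E[\beta]\ge1/(cM)$. Together,
\[
\frac M3\,\E[\beta^2]\le\frac4{3c}\,\E[\beta]\le\frac18\,\E[\beta].
\]
The upper bound on $\E[\beta]$ holds because $\tL\ge4L$. The lower bound holds because, by \eqref{sizes} and \eqref{self},
\[
M\le4L+2\rho\al\big(\rms{g}+\ts/\sqrt{D_\beta}\big)\le5\big(L+\rho\al(\sigma+x)\big). \tag*{\qedsymbol}
\]

\section{Proof of Lemma \ref{lem:dir}}

We have $\E[A\tv]-\nabla F(w)=\E[A(v'-v)]$. By \eqref{pointwise} and \eqref{noise}, its norm is at most $\frac7{36}\ts/\sqrt{D_{in}}\le\sqrt V/5$. Next, \eqref{self} and \eqref{noise} give
\[
\rms{\tv}\le\frac{11}6x+\frac{11}6\sigma+\frac16\frac{\ts}{\sqrt{D_{in}}}+\frac{\ts}{\sqrt{D_o}}.
\]
The squares of the four coefficients sum to less than $8$, so Cauchy--Schwarz gives $\E\|\tv\|^2\le8(x^2+BV)$.

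Given $i$ and $\tv$, the vector $(\tilde A-A)\tv$ is an average of $D_h$ independent centered vectors, each with second moment at most $\al^2\sigma_H^2\|\tv\|^2$. Therefore $\E[G]=\E[A\tv]$ and
\[
\E\|G\|^2=\E\|A\tv\|^2+\E\|(\tilde A-A)\tv\|^2\le\big(\tfrac{49}{36}+\tfrac12\big)\E\|\tv\|^2\le2\,\E\|\tv\|^2. \tag*{\qedsymbol}
\]

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $w$, let $\mu=\E[G]$, and define
\[
\mathcal E=\|\mu-\nabla F(w)\|^2+\frac{\E\|G\|^2}{4B}.
\]
Lemma~\ref{lem:dir} gives $\mathcal E\le V/25+4x^2/B+4V$. Since $B\ge20$, the bound
\begin{equation}\label{err}
\mathcal E\le x^2/3+N
\end{equation}
holds at every $w$ with $N=5V$. We use nothing else about $G$. We keep $N$ and $c\ge12$ as parameters so that the calculation also serves the two variants.

The average $\bar G$ is independent of $\beta$, has mean $\mu$, and satisfies $\E\|\bar G\|^2\le\|\mu\|^2+\E\|G\|^2/B$. Apply \eqref{taylor}, Lemma~\ref{lem:step}, and the identity $2\langle\nabla F(w),\mu\rangle=x^2+\|\mu\|^2-\|\mu-\nabla F(w)\|^2$:
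\begin{align*}
\E F(w-\beta\bar G)-F(w)
&\le-\E[\beta]\Big(\langle\nabla F(w),\mu\rangle-\tfrac18\E\|\bar G\|^2\Big)\\
&\le-\frac{\E[\beta]}2\,(x^2-\mathcal E)
\ \le\ -\frac{\varphi(x)}{15c}+\frac N{8cL}.
\end{align*}
The last step uses \eqref{err} and both bounds on $\E[\beta]$.

Apply this conditionally at $w=w_k$ and sum over $k<T$. All expectations are finite by induction, because $F$ is bounded below. Since $\varphi$ is convex,
\begin{equation}\label{master}
\varphi\big(\E\|\nabla F(w_\tau)\|\big)\le\frac1T\sum_{k<T}\E\,\varphi\big(\|\nabla F(w_k)\|\big)\le\frac{15c\Delta}T+\frac{2N}L .
\end{equation}

It remains to invert $\varphi$. For $R=R_K(V,\eps)$, each term of $1/\varphi(R)=(L+\rho\al\sigma)/R^2+\rho\al/R$ is at most $L/(KV)$. Since also $R\ge\eps$,
\begin{equation}\label{invert}
\frac1{\varphi(R)}\le\min\left\{\frac{L+\rho\al(\sigma+\eps)}{\eps^2},\ \frac{2L}{KV}\right\}.
\end{equation}
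Take $c=12$, $N=5V$ and $K=61$. By \eqref{invert}, $2N/L\le\varphi(R)/3$, and the hypothesis on $T$ gives $T\ge270\Delta/\varphi(R)$. The right side of \eqref{master} is therefore at most $\varphi(R)$. As $\varphi$ is strictly increasing, $\E\|\nabla F(w_\tau)\|\le R$. \qed

\section{Proof of Theorem \ref{thm:fo}}

Here $\mu-\nabla F(w)=\E[v'-v]+\E[(I-A)v]$. By \eqref{self}, \eqref{pointwise}, \eqref{noise} and Cauchy--Schwarz,
\[
\|\mu-\nabla F(w)\|^2\le8\al^2L^2\Big(x^2+\sigma^2+\frac{\ts^2}{D_{in}}\Big)\le0.08\,x^2+0.4\,V'.
\]
Lemma~\ref{lem:dir} gives $\E\|G\|^2/(4B)\le0.1\,x^2+2V$. So \eqref{err}, and hence \eqref{master}, holds with $N=\frac52V'$. For $R=R_{14}(V',\eps)$, inequality \eqref{invert} with $V'$ in place of $V$ gives $2N/L\le\frac57\varphi(R)$ and $15c\Delta/T=270\Delta/T\le\frac27\varphi(R)$. \qed

\section{Proof of Theorem \ref{thm:hf}}

Condition on $i$ and $\tv\ne0$. The mean of $h$ is $\bar h=\frac12\int_{-1}^1\nabla^2f_i(w+t\delta\tv)\,\tv\,dt$. Therefore
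\[
\|\tv-\al\bar h\|\le\tfrac76\|\tv\|,\qquad
\|\tv-\al\bar h-A\tv\|\le\frac{\rho\al\delta}2\|\tv\|^2=\frac{\|\tv\|}{12\sqrt B}.
\]
By the triangle inequality, the conditional second moment of $\al(h-\bar h)$ is at most $\al^2\ts^2/(D_h\delta^2)\le\frac12\|\tv\|^2$. If $\tv=0$, then $G=A\tv=0$. Hence $\E\|G\|^2\le2\,\E\|\tv\|^2$, and Lemma~\ref{lem:dir} gives
\[
\mathcal E\le\frac{2V}{25}+\Big(\frac1{72B}+\frac1{2B}\Big)\E\|\tv\|^2
\le\frac{2V}{25}+\frac{37}9\Big(\frac{x^2}B+V\Big)\le\frac{x^2}3+5V .
\]
So \eqref{master} holds with $N=5V$. For $R=R_{36}(V,\eps)$, inequality \eqref{invert} gives $2N/L\le\frac59\varphi(R)$ and $15c\Delta/T=375\Delta/T\le\frac49\varphi(R)$. \qed

\end{document}
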